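# Lattice Width and the Sharp Sample Complexity of Equispaced Polynomial Approximation on Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Nakatsukasa showed that $M=O(N^2)$ equispaced points of a convex body in $\mathbb R^d$ suffice for near-optimal least-squares approximation from the $N$-dimensional space of polynomials of total degree $n$. We determine how far this count can be reduced in fixed dimension. Let $B_n$ be the largest uniform norm of a polynomial of degree $n$ bounded by one at the samples, and let $w$ be the lattice width of the body. For every convex body with $C^1$ boundary and every choice of lattices, we prove that $\log B_n\sim n^2/(2w)$ when $\sqrt w\ll n\ll w$. For ellipsoids we find the exact rate for $\sqrt w\ll n\le(1-\varepsilon)w$. For arbitrary convex bodies we find it up to a factor $O(\sqrt d\log d)$, when $w$ is large and $n/w$ is small. Consequently, a single grid needs order $N^2$ points for bounded $B_n$ and order $N^2/\log^dN$ points for a polynomial near-optimality factor, and both orders are attained. A second grid changes the exponent. On planar domains that are unions of discs of a fixed radius, two square grids at an angle of $30^\circ$ give $B_n\le2$ with $O(N^{7/4})$ points. For this pair of grids on the disc, the exponent $7/4$ is sharp.

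## 1 Introduction and Overview of the Paper

A simple way to sample a domain $\Omega\subset\mathbb R^d$ is to keep the points $X$ of a grid that fall inside it. Let $\mathcal P_n$ be the space of real polynomials of total degree at most $n$, and put $N=\dim\mathcal P_n$ and $M=|X|$. The quality of polynomial approximation from these samples is governed by the *norming constant*
$$B_n=\sup\{\|p\|_\Omega:\ p\in\mathcal P_n,\ \|p\|_X\le1\},$$
where both norms are maximum norms.

In their analysis of Vandermonde with Arnoldi, Zhu and Nakatsukasa [1, Section 4] prove that $B_n\le2$ with $M=O(N^2)$ equispaced points on finite unions of convex bodies. They deduce that least squares is near-optimal, meaning that its error is within a polynomial factor of the best error. Their argument uses Markov's inequality and gives no information on coarser grids.

We show that the relevant parameter for coarser grids is the *lattice width* $w$. Up to one, this is the smallest number of parallel lattice hyperplanes that meet $\Omega$. Polynomials that are constant on those hyperplanes give a lower bound for $B_n$. Our main result is that, on a smooth convex body, no multivariate polynomial does better to leading order. If $\Omega$ is convex with $C^1$ boundary, $n/w\to0$ and $n^2/w\to\infty$, then
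$$\log B_n=\Big(\frac12+o(1)\Big)\frac{n^2}{w}.$$
The constant $1/2$ is the same for every such body, every lattice and every dimension. For ellipsoids we obtain the exact rate for every fixed ratio $n/w<1$. For bodies with corners we obtain the order $n^2/w$ when $n/w$ is small, but not the constant.

These results show that the count $N^2$ in [1] can be lowered by the factor $\log^dN$, and by no more, if a polynomial near-optimality factor is to be kept. The limit applies to every method that uses only the values on one grid. It is caused by the lattice structure. On the disc, the union of two square grids at an angle of $30^\circ$ has bounded norming constant exactly when it has at least order $N^{7/4}$ points.

Section 2 fixes the notation and proves the lower bound. Section 3 proves a weighted sampling inequality. Section 4 constructs the weights and derives the growth rates and the sample complexity. Section 5 treats two grids.

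### 1.1 Related Work

On an interval, Coppersmith and Rivlin [3] showed that $\log B_n$ has order $n^2/M$, and Rakhmanov [4] gave essentially sharp pointwise bounds. The impossibility theorems of [7, 8] rest on estimates of this kind. Our lower bound is a version of this univariate phenomenon. The new results are the matching multivariate upper bounds and the two-grid theorem.

In several variables, Calvi and Levenberg [2] and Zhu and Nakatsukasa [1] treat grids of spacing $O(n^{-2})$ on convex bodies. If the points may be placed freely, $O(N)$ of them suffice on every convex body [9]. Ambro and Ito [10] proved that the Seshadri constant of a toric variety at a general point lies between $w/d$ and $w$. In our setting, this concerns the rank of the Vandermonde matrix and does not bound $B_n$.

Our proofs use several earlier ideas.

- Glazyrin, Karasev and Polyanskii [11] maximize a polynomial times a radial multiplier to prove a polynomial plank theorem in the ball. This is the closest precedent for Section 3.
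- Lemma 3.1 localizes the lattice sampling theorem of Petersen and Middleton [12]. Polynomials are also treated as locally band-limited functions in [13], and Poisson extension along complex lines is used in [14].
- Our weights are built from the constrained equilibrium potential of [5], written as an integral of Green functions as in [6]. The chord argument in Lemma 4.2 goes back to [15].
- Unions of lattices are used to meet long thin sets in the theory of dense forests [16].

## 2 The Univariate Lower Bound

Throughout, $d\ge2$ is fixed and $n\ge1$. The constants $c,C$ are positive, and they are absolute unless a dependence is indicated.

**Definition 2.1 (Grids and Lattice Width).** A *grid* is a translate $\Gamma=x_0+\Lambda$ of a full-rank lattice $\Lambda\subset\mathbb R^d$. Its dual lattice is $\Lambda^*=\{v:v\cdot\lambda\in\mathbb Z\text{ for all }\lambda\in\Lambda\}$. For a convex body $\Omega$, put $X=\Gamma\cap\Omega$ and
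$$\omega(v)=\max_{x\in\Omega}v\cdot x-\min_{x\in\Omega}v\cdot x,\qquad w=\min_{v\in\Lambda^*\setminus\{0\}}\omega(v),\qquad L=\frac{n^2}{w}.$$

The equispaced discretization of [1] corresponds to $\Lambda=h\mathbb Z^d$. In that case $w=w_1/h$, where $w_1$ is the width for $\mathbb Z^d$, and $M\sim\operatorname{vol}(\Omega)h^{-d}$ as $h\to0$.

The following standard lemma connects $B_n$ with approximation (compare [2, 8]).

**Lemma 2.1 (Near-Optimality Factor).** *Let $\mathcal R$ be any map from data on $X$ to functions on $\Omega$. Let $K$ be the least constant such that*
$$\|f-\mathcal R(f|_X)\|_\Omega\le K\min_{p\in\mathcal P_n}\|f-p\|_\Omega\qquad\text{for all }f\in C(\Omega).$$
*Then $K\ge B_n-1$. If $B_n<\infty$, least squares has $K\le1+\sqrt M B_n$.*

*Proof.* If $K<\infty$, then $\mathcal R$ reproduces $\mathcal P_n$. Given $p\in\mathcal P_n$ with $\|p\|_X\le1$, the function $f=\max(-1,\min(1,p))$ has the same data as $p$ and has norm at most one. Hence $\|p\|_\Omega-1\le K$.

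The least-squares fit to a function $g$ is an orthogonal projection on $X$, so its norm on $\Omega$ is at most $B_n\sqrt M\|g\|_X$. Apply this to the difference between $f$ and its best approximation. ∎

Define the rate function
$$\Phi(\alpha)=\int_0^\alpha\operatorname{artanh}\beta\,d\beta=\frac{(1+\alpha)\log(1+\alpha)+(1-\alpha)\log(1-\alpha)}2 .$$
The ratio $\Phi(\alpha)/\alpha^2$ increases continuously on $[0,1]$ from $1/2$ to $\log2$.

**Theorem 2.1 (Lower Bound).** *Let $\Omega$ be a convex body, $v\in\Lambda^*\setminus\{0\}$ and $W=\omega(v)$.*

1. *If $n>W$, a nonzero polynomial in $v\cdot x$ of degree at most $n$ vanishes on $X$. Thus $B_n=\infty$.*
2. *If $W\ge C$ and $2\sqrt W\le n\le W$, there is a polynomial $p$ in $v\cdot x$ of degree at most $n$ with $\|p\|_X\le1$ and*
$$|p|\ge\frac1{10}\Big(\exp\Big[2W\Phi\Big(\frac{n-2\sqrt W}{W}\Big)\Big]-1\Big)^{1/2}$$
*on a hyperplane $v\cdot x=\min_\Omega v\cdot x+\vartheta$ with $\frac12\le\vartheta<\frac32$.*

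*In particular, if $n\le w$ and $L\to\infty$, then*
$$\log B_n\ge(1-o(1))\,w\Phi(n/w)\ge(\tfrac12-o(1))L.\tag{2.1}$$

*Proof.* On $X$, the function $v\cdot x$ takes at most $\lfloor W\rfloor+1$ values. This proves part 1.

For part 2, add a constant to $v\cdot x$ to obtain a function $\ell$ that is integer-valued on $\Gamma$ and such that the least integer in $\ell(\Omega)$ is $-1$. With $m=\lfloor W\rfloor$, we have $\ell(X)\subset\{-1,0,\dots,m\}$. Put $k=\lfloor\sqrt W\rfloor$ and $n'=n-2k$, so that $0\le n'<m$.

Let $\phi_j$ be the orthonormal polynomials for counting measure on $\{1,\dots,m\}$, and put $H_j=\prod_{i=1}^j\frac{m+i}{m-i}$. The Hahn polynomial ${}_3F_2(-j,j+1,1-t;1,1-m;1)$ is a multiple of $\phi_j(t)$ and has squared norm $mH_j/(2j+1)$ [17, Section 9.5]. By the Chu–Vandermonde identity, its value at $t=0$ is $H_j$. Hence, for $j\ge1$,
$$\phi_j(0)^2=\frac{2j+1}{m}H_j\ge\frac{2j}{m+j}H_j=H_j-H_{j-1}.$$

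Put $S=\sum_{j\le n'}\phi_j(0)^2$ and $q_1=S^{-1/2}\sum_{j\le n'}\phi_j(0)\phi_j$. Then $\sum_{i=1}^mq_1(i)^2=1$. The zeros of the $\phi_j$ lie in $[1,m]$, so
$$q_1(-\tfrac12)\ge q_1(0)=\sqrt S\ge\sqrt{H_{n'}-1}.$$
Moreover, $\log H_{n'}=2\sum_{i\le n'}\operatorname{artanh}(i/m)\ge2W\Phi(n'/W)$.

It remains to handle the nodes $-1$ and $0$. With $T_k$ the Chebyshev polynomial, set
$$T(t)=T_k\Big(1-\frac{2(t+1)}{m+1}\Big),\qquad q_2=\tfrac14\,(T-T(-1))(T-T(0)).$$
Then $q_2$ vanishes at $-1$ and $0$, and $|q_2|\le1$ on $[-1,m]$. As $W\to\infty$, we have $T(t)\to\cos(2\sqrt{t+1})$ for fixed $t\ge-1$. Therefore
$$|q_2(-\tfrac12)|\to\tfrac14(1-\cos\sqrt2)(\cos\sqrt2-\cos2)>\tfrac1{10}.$$
Take $p=(q_1q_2)\circ\ell$ and the hyperplane $\ell=-\frac12$. Finally, (2.1) follows from $w\ge L$ and $n-2\sqrt w=n(1-2/\sqrt L)$. ∎

## 3 A Multivariate Weighted Sampling Inequality

**Remark 3.1 (Norms and Notation).** Let $D=\frac12(\Omega-\Omega)$, and let $\|\cdot\|$ be the norm with unit ball $D$. Its dual norm is $\|v\|_*=\omega(v)/2$. Both $B_n$ and $w$ are unchanged when an invertible affine map is applied to $\Omega$ and $\Gamma$. By John's theorem, we may therefore assume in Sections 3 and 4 that $\mathbb B\subset D\subset\sqrt d\,\mathbb B$, where $\mathbb B$ is the Euclidean unit ball. Thus
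$$\|y\|\le|y|\le\sqrt d\,\|y\|,\qquad|\xi|\le\|\xi\|_*\le\sqrt d\,|\xi|.$$
The product $z\cdot z$ on $\mathbb C^d$ is bilinear. We write $g$ for the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity. It vanishes on $[-1,1]$ and equals $\operatorname{arccosh}|t|$ at all other real $t$.

**Lemma 3.1 (Local Sampling).** *For $0<\varepsilon<1$, there are $\delta,c_0,R>0$, depending only on $d$ and $\varepsilon$, with the following property. Let $\Gamma$ be a grid with $\|v\|_*\ge\frac12$ for all nonzero $v\in\Lambda^*$. Let $f$ be entire on $\mathbb C^d$, with $|f(0)|=1$ and*
$$\log|f(y+i\eta)|\le1+\delta|y|^2+(1-\varepsilon)\tfrac\pi2\|\eta\|\qquad(y,\eta\in\mathbb R^d).$$
*Then $|f(\lambda)|\ge c_0$ for some $\lambda\in\Gamma$ with $|\lambda|\le R$.*

*Proof.* Put $f_\delta(z)=f(z)e^{-2\delta z\cdot z}$ and $\widehat f_\delta(\xi)=\int f_\delta(y)e^{-i\xi\cdot y}dy$. Let $S=\{\xi:\|\xi\|_*<\pi/2\}$. For $\xi\notin S$, choose $u$ with $\|u\|=1$ and $\xi\cdot u=\|\xi\|_*$. Moving the integral to $\mathbb R^d-iru$, with $r>0$, gives
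$$|\widehat f_\delta(\xi)|\le e(\pi/\delta)^{d/2}\exp\big(-\varepsilon r\|\xi\|_*+2\delta dr^2\big).$$
For the best $r$, the last factor is at most $\exp(-\varepsilon^2|\xi|^2/(8\delta d))$. Since $|\xi|\ge\pi/(2\sqrt d)$ outside $S$, we can fix $\delta=\delta(d,\varepsilon)$ so small that $\int_{S^c}|\widehat f_\delta|\le(2\pi)^d/4$.

Poisson summation gives
$$\det\Lambda\sum_{\lambda\in\Gamma}f_\delta(\lambda)e^{-i\xi\cdot\lambda}=\sum_{v\in\Lambda^*}e^{2\pi iv\cdot x_0}\widehat f_\delta(\xi+2\pi v).$$
Integrate over $\xi\in S$. The sets $S+2\pi v$ are disjoint, and $|\int\widehat f_\delta|=(2\pi)^d$. Hence the integral of the right side has modulus at least $(2\pi)^d/2$. Since $\operatorname{vol}S\le\pi^d$, we obtain
$$\det\Lambda\sum_{\lambda\in\Gamma}|f_\delta(\lambda)|\ge1 .$$

The points of $\Lambda^*$ are at least $1/(2\sqrt d)$ apart, so a second Poisson summation gives
$$\det\Lambda\sum_{\lambda\in\Gamma}e^{-\delta|\lambda|^2/2}\le(2\pi/\delta)^{d/2}\sum_{v\in\Lambda^*}e^{-2\pi^2|v|^2/\delta}\le\frac1{c_0}$$
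for some $c_0=c_0(d,\varepsilon)$. Hence some $\lambda\in\Gamma$ satisfies
$$c_0\le|f_\delta(\lambda)|e^{\delta|\lambda|^2/2}\le\min\big(|f(\lambda)|,\,e^{1-\delta|\lambda|^2/2}\big).$$
This gives both conclusions. ∎

For a continuous function $Q$ of growth $O(|y|^{1/2})$, define its Poisson integral along lines by
$$\mathsf PQ(y,\eta)=\frac1\pi\int_{\mathbb R}\frac{Q(y+r\eta)}{1+r^2}\,dr .$$

**Theorem 3.1 (Weighted Sampling Inequality).** *Let $\varepsilon,\delta,R$ be as in Lemma 3.1. Let $Q\ge0$ be a $C^1$ function on $\mathbb R^d$ of growth $O(|y|^{1/2})$ that satisfies the following conditions.*

- **(W1)** *For each $p\in\mathcal P_n$, the function $|p|e^{-Q}$ attains its supremum over $\mathbb R^d$ at some $y_0$ with $y_0+(R/w)\mathbb B\subset\Omega$.*
- **(W2)** *$\mathsf PQ(y,\eta)\le Q(y)+(1-\varepsilon)\frac{\pi w}2\|\eta\|$ for all $y,\eta$.*
- **(W3)** *$|Q(y+u)-Q(y)-\nabla Q(y)\cdot u|\le1+\delta w^2|u|^2$ for all $y,u$.*

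*Then $|p(x)|\le C_{d,\varepsilon}\,e^{Q(x)}\|p\|_X$ for all $p\in\mathcal P_n$ and $x\in\mathbb R^d$.*

*Proof.* Normalize $p\ne0$ so that $|p|\le e^Q$, with equality at $y_0$. The Poisson inequality for the univariate polynomial $\zeta\mapsto p(y+\zeta\eta)$ gives $\log|p(y+i\eta)|\le\mathsf PQ(y,\eta)$. By (W2) and (W3), the function
$$f(z)=p(y_0+z/w)\exp\big(-Q(y_0)-\nabla Q(y_0)\cdot z/w\big)$$
satisfies the hypotheses of Lemma 3.1. The grid $w(\Gamma-y_0)$ also satisfies them, because its dual lattice is $\Lambda^*/w$.

Let $\lambda$ be the point given by the lemma. By (W1), the point $x=y_0+\lambda/w$ lies in $X$. By (W3),
$$\|p\|_X\ge|p(x)|\ge c_0e^{Q(x)-1-\delta R^2}\ge c_0e^{-1-\delta R^2}.$$
Since $|p|\le e^Q$ everywhere, the result follows. ∎

## 4 Growth of the Norming Constant and Sample Complexity

This section has four steps.

1. We construct a weight that is concentrated in a boundary layer of a convex body (Section 4.1).
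2. We estimate its Poisson integral, first for arbitrary bodies and then sharply for $C^1$ bodies (Sections 4.2 and 4.3).
3. We use a radial weight to treat ellipsoids when $n$ is proportional to $w$ (Section 4.4).
4. We convert the growth rates into sample counts (Section 4.5).

### 4.1 Boundary Layer Weights

Fix $0<\varepsilon\le\frac12$ and define
$$F(\sigma)=\int_\varepsilon^1(\sigma-1+\beta^2)_+^{1/2}\,d\beta .$$
This function vanishes for $\sigma\le0$ and is strictly increasing for $\sigma\ge0$. It satisfies $F(\sigma)\le\sigma_+^{1/2}$ and $F(1)\le\frac12$, and $F'(\sigma)\to0$ as $\sigma\to\infty$. Below, $t_+^{-1/2}$ means zero for $t\le0$.

**Lemma 4.1 (The Profile).** *For all real $\sigma,\sigma',\eta$,*
$$|F(\sigma)-F(\sigma')|\le\min\Big(\frac{|\sigma-\sigma'|}{2\varepsilon},\,|\sigma-\sigma'|^{1/2}\Big),\qquad\mathsf PF(\sigma,\eta)\le F(\sigma)+\frac\pi4|\eta| .$$

*Proof.* The Hölder bound holds for each integrand. The Lipschitz bound follows from
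$$F'(\sigma)\le\frac1{2\varepsilon}\int_\varepsilon^1\beta(\sigma-1+\beta^2)_+^{-1/2}d\beta\le\frac1{2\varepsilon}.$$

For $\eta>0$ and $\zeta=\sigma-1+i\eta$, we have $\mathsf PF(\sigma,\eta)=\int_\varepsilon^1\operatorname{Re}\sqrt{\zeta+\beta^2}\,d\beta$. Since $\operatorname{Im}(\zeta+\beta^2)^{-1/2}<0$, the derivative with respect to $\eta$ is at most
$$-\frac12\int_0^\infty\operatorname{Im}(\zeta+\beta^2)^{-1/2}d\beta=\frac{\arg\zeta}4\le\frac\pi4 .$$
Integrating in $\eta$ completes the proof. ∎

Define the following constants, which depend only on $\varepsilon$:
$$\sigma_0=1-\varepsilon^2,\qquad\sigma_1=1-\varepsilon^2/2,\qquad\gamma=\varepsilon\big(F(\sigma_1)-F(\sigma_0)\big)\le\varepsilon/2,\qquad\kappa=\varepsilon\gamma/8 .$$
Let $0<s\le\gamma$, and let $\Omega'$ be a convex body such that
$$\Omega'+sD\subset\Omega,\qquad\tfrac12D\subset D':=\tfrac12(\Omega'-\Omega')\subset D.\tag{4.1}$$
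Put
$$\rho(y)=\min\{\sigma\ge0:y\in\Omega'+\sigma sD'\},\qquad A=\frac{n\sqrt{2s}}{(1-\varepsilon)^2}.$$
With $\psi$ the probability density proportional to $(1-|z|)_+$, the weight is
$$Q_0=A\,F\circ\rho,\qquad Q(y)=\int Q_0(y+\kappa sz)\psi(z)\,dz.\tag{4.2}$$
By (4.1), $|\rho(y+su)-\rho(y)|\le2\|u\|$. Lemma 4.1 therefore gives
$$|Q_0(y+su)-Q_0(y)|\le A\min\big(\|u\|/\varepsilon,\sqrt{2\|u\|}\big),\qquad|Q-Q_0|\le A\gamma/8.\tag{4.3}$$

**Lemma 4.2 (Location of the Maximum and Regularity).** *There is $L_1=L_1(d,\varepsilon)$ such that the weight (4.2) satisfies (W1) and (W3) whenever $A\le2sw$ and $sw\ge L_1$.*

*Proof.* Let $p\in\mathcal P_n$ be nonzero. Both $|p|e^{-Q_0}$ and $|p|e^{-Q}$ tend to zero at infinity. Normalize $p$ so that $\max|p|e^{-Q_0}=1$.

Consider a point $y$ with $\sigma=\rho(y)\ge\sigma_1$. Write $y=k_0+\sigma s(k_1-k_2)/2$ with $k_0,k_1,k_2\in\Omega'$, and put
$$k_3=\frac{k_0+\sigma sk_1/2}{1+\sigma s/2}\in\Omega',\qquad y(t)=\frac{k_3+k_2}2+t\,\frac{k_3-k_2}2 .$$
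Then $y(1+\sigma s)=y$, and $y(t)\in\Omega'+(|t|-1)_+D'$ for all real $t$. Hence $q(t)=p(y(t))$ satisfies
$$\log|q(t)|\le A\widetilde F(t),\qquad\widetilde F(t):=F\big((|t|-1)/s\big).$$

We compare $\widetilde F$ with the potential
$$G(\zeta)=\frac1{\sqrt{2s}}\int_\varepsilon^1g(\zeta/t_\beta)\,d\beta,\qquad t_\beta=1+s(1-\beta^2).$$
For $t\ge t_\beta$, we have
$$\frac{\sqrt{2(t-t_\beta)}}t\le\operatorname{arccosh}\frac t{t_\beta}\le\sqrt{2(t-t_\beta)} .$$
Thus $G\le\widetilde F$ on $\mathbb R$, and $G\ge\widetilde F/(1+s)\ge\widetilde F-s/2$ on $[-1-s,1+s]$.

The function $G$ is harmonic outside $I=[-1-s\sigma_0,1+s\sigma_0]$, and $(1-\varepsilon)AG(\zeta)=n\log|\zeta|+O(1)$ at infinity. Hence $\log|q|-(1-\varepsilon)AG$ is subharmonic and bounded above outside $I$. On $I$ it is at most $\varepsilon AF(\sigma_0)+As/2$, so the same bound holds everywhere. At $t=1+\sigma s$, this gives
$$\log|p(y)|\le(1-\varepsilon)AF(\sigma)+\varepsilon AF(\sigma_0)+As/2\le Q_0(y)-A\gamma/2 .$$

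By (4.3), $|p|e^{-Q}\le e^{-3A\gamma/8}$ wherever $\rho\ge\sigma_1$, while its maximum is at least $e^{-A\gamma/8}$. A maximum point $y_0$ therefore has $\rho(y_0)<\sigma_1$, and so
$$y_0+\tfrac12\varepsilon^2s\,\mathbb B\subset\Omega'+sD\subset\Omega .$$
This proves (W1) when $sw\ge2R/\varepsilon^2$.

For (W3), put one derivative on $Q_0$ and one on $\psi$ in (4.2). Since $\int|\nabla\psi|=d+1$, we get
$$|\partial_u^2Q|\le\frac{(d+1)A|u|^2}{\varepsilon\kappa s^2}.\tag{4.4}$$
If $A\le2sw$ and $sw\ge(d+1)/(\varepsilon\kappa\delta)$, the right side is at most $2\delta w^2|u|^2$. Taylor's theorem gives (W3). ∎

To verify (W2), we use the second difference $\Delta_u^2Q(y)=Q(y+u)+Q(y-u)-2Q(y)$. For $\|u\|=1$ and $\tau,r>0$,
$$\frac{\mathsf PQ(y,\tau su)-Q(y)}\tau=\frac1\pi\int_0^\infty\frac{\Delta^2_{rsu}Q(y)}{\tau^2+r^2}\,dr,\tag{4.5}$$
and (4.3) and (4.4) give
$$|\Delta^2_{rsu}Q(y)|\le C_\varepsilon A\min(d^2r^2,\,r,\,\sqrt r).\tag{4.6}$$

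### 4.2 Arbitrary Convex Bodies

Let $\varrho$ be the largest number such that $x_c+\varrho D\subset\Omega$ for some point $x_c$. Centrally symmetric bodies have $\varrho=1$. Every convex body has $2/(d+1)\le\varrho\le1$, because $-\Omega\subset d\,\Omega$ when the centroid is at the origin. Put
$$\chi=\log(2d)/\sqrt\varrho .$$
Thus $\chi=O(\sqrt d\log d)$ in general, and $\chi=\log(2d)$ for symmetric bodies.

**Theorem 4.1 (Growth on Convex Bodies).** *For every convex body and every grid with $w\ge C_d$ and $n\le w/(C\chi)$,*
$$\frac{n^2}{4w}-C\le\log B_n\le C\chi\,\frac{n^2}w+C_d .$$

*Proof.* The lower bound follows from Theorem 2.1 when $L$ exceeds an absolute constant, and from $B_n\ge1$ otherwise.

For the upper bound, take $\varepsilon=\frac12$ and
$$s=\max\Big\{\Big(\frac{C_1n\log(2d)}w\Big)^2,\ \frac{L_1}w\Big\},$$
where $C_1$ is an absolute constant chosen below. With $C$ and $C_d$ large enough, the hypotheses give $s\le\gamma\varrho$. Put $\theta=s/\varrho$ and $\Omega'=\theta x_c+(1-\theta)\Omega$. Convexity gives (4.1).

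By (4.5) and (4.6),
$$\mathsf PQ(y,\eta)-Q(y)\le C_2\log(2d)\,\frac As\,\|\eta\|$$
for an absolute constant $C_2$. Also, $A/s\le4\sqrt2\,w/(C_1\log(2d))$. Hence a large $C_1$ gives both (W2) and $A\le2sw$. Lemma 4.2 then gives (W1) and (W3).

For $y\in\Omega$, we have $y\in\Omega'+\theta(y-x_c)\subset\Omega'+4\theta D'$. Thus $\rho(y)\le4/\varrho$ and $Q(y)\le3A/\sqrt\varrho$. Finally,
$$A\le C\big(L\log(2d)+\sqrt{LL_1}\big)\le C'\big(L\log(2d)+L_1\big).$$
Theorem 3.1 completes the proof. ∎

### 4.3 Convex Bodies with Smooth Boundary

**Theorem 4.2 (Sharp Constant).** *Fix a convex body $\Omega$ with $C^1$ boundary. Along any sequence of grids and degrees with $n/w\to0$ and $n^2/w\to\infty$,*
$$\log B_n=\Big(\frac12+o(1)\Big)\frac{n^2}w .$$

*Proof.* The lower bound is (2.1). For the upper bound, fix $\varepsilon$ and define $s$ by
$$\sqrt{2s}=\frac{(1+\varepsilon)n}{(1-\varepsilon)^3w}.$$
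Then $s\to0$ and $sw\to\infty$, and
$$A=\frac{1+\varepsilon}{(1-\varepsilon)^5}L,\qquad\frac As=\frac{2(1-\varepsilon)}{1+\varepsilon}\,w.\tag{4.7}$$
Take $\Omega'=\{y:y+sD\subset\Omega\}$. It contains the homothetic copy of $\Omega$ used in Theorem 4.1, so $(1-s/\varrho)D\subset D'\subset D$. Thus (4.1), (W1) and (W3) eventually hold. We claim that
$$\sup_{y,\ \eta\ne0}\frac{\mathsf PQ(y,\eta)-Q(y)}{(A/s)\|\eta\|}\le\frac\pi4+o(1),\qquad\max_\Omega\rho\le1+o(1).\tag{4.8}$$

To prove the claim, take any sequences $s_j\to0$, $y_j\in\mathbb R^d$ and $\eta_j=\tau_js_ju_j$, with $\|u_j\|=1$ and $\tau_j>0$. Define
$$\rho_j(Y)=\rho(y_j+s_jY),\qquad q_j(Y)=Q(y_j+s_jY)/A .$$
After passing to a subsequence, $u_j\to u$ and one of three cases holds.

*Case 1: $\operatorname{dist}(y_j,\partial\Omega)/s_j$ is bounded.* The boundary is compact and $C^1$. Hence, along a further subsequence, the sets $(\Omega-y_j)/s_j$ converge to a half-space. Precisely, they eventually contain each compact subset of its interior and avoid each compact subset of its complement.

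Write the half-space as $\{\ell\le1\}$, with $\ell$ affine and $\|\nabla\ell\|_*=1$. The sets $(\Omega'-y_j)/s_j$ converge in the same sense to $\{\ell\le0\}$. Since $D'\to D$, we have $\rho_j\to\ell_+$ locally uniformly. Therefore $q_j$ converges locally uniformly to
$$q(Y)=\int F(\ell(Y+\kappa z))\psi(z)\,dz .$$
Since $|\nabla\ell\cdot u|\le1$, Lemma 4.1 gives
$$\mathsf Pq(0,\tau u)-q(0)\le\pi\tau/4\qquad\text{for all }\tau>0.\tag{4.9}$$

*Case 2: the ratio tends to infinity and $y_j\in\Omega$.* Then $\rho_j$ and $q_j$ eventually vanish on each compact set. Put $q=0$.

*Case 3: the ratio tends to infinity and $y_j\notin\Omega$.* Then $\rho_j\to\infty$ locally uniformly. Since $F'(\sigma)\to0$ and the $\rho_j$ are uniformly Lipschitz, $q_j-q_j(0)\to0$ locally uniformly. Again put $q=0$.

In each case, (4.9) holds and $\Delta^2_{ru_j}q_j(0)\to\Delta^2_{ru}q(0)$ for every $r$. By (4.6) and dominated convergence,
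$$\int_0^\infty\big|\Delta^2_{ru_j}q_j(0)-\Delta^2_{ru}q(0)\big|\,\frac{dr}{r^2}\to0 .$$
The kernel in (4.5) is at most $r^{-2}$ for every $\tau_j$. Hence (4.9) gives the first part of (4.8).

If $y_j\in\Omega$, we are in Case 2, or in Case 1 with $\ell(0)\le1$. In both cases $\limsup\rho_j(0)\le1$. This gives the second part of (4.8).

By (4.7) and (4.8), condition (W2) eventually holds, and
$$\max_\Omega Q\le A\big(F(1+o(1))+\gamma/8\big)\le A(\tfrac12+\varepsilon).$$
Theorem 3.1 now gives
$$\limsup\frac{\log B_n}L\le\frac{(\frac12+\varepsilon)(1+\varepsilon)}{(1-\varepsilon)^5}.$$
Let $\varepsilon\to0$. ∎

### 4.4 Ellipsoids

**Theorem 4.3 (Exact Rate on Ellipsoids).** *Along any sequence of ellipsoids, grids and degrees with $n^2/w\to\infty$ and $\limsup n/w<1$,*
$$\log B_n=(1+o(1))\,w\,\Phi(n/w).$$

*Proof.* The lower bound is again (2.1). We may assume that $\Omega=D=\mathbb B$. Fix a small $\varepsilon$, and put
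$$\alpha=n/w,\qquad a=\varepsilon\alpha,\qquad b=a+\frac\alpha{1-\varepsilon}\le(1+3\varepsilon)\alpha<1 .$$
Define
$$U(\zeta)=\int_a^bg\Big(\frac\zeta{\sqrt{1-\beta^2}}\Big)d\beta,\qquad Q(y)=(1-\varepsilon)\,w\,U(|y|).$$

*Condition (W1).* At infinity, $(1-\varepsilon)wU(\zeta)=n\log|\zeta|+O(1)$. Hence, for each unit vector $u$, the function $\log|p(\zeta u)|-(1-\varepsilon)wU(\zeta)$ is subharmonic and bounded above outside $[-\sqrt{1-a^2},\sqrt{1-a^2}]$. It follows that $|p|e^{-Q}$ attains its supremum in the ball of radius $\sqrt{1-a^2}\le1-a^2/2$. This gives (W1), because $a^2w=\varepsilon^2L\to\infty$.

*Condition (W3).* For $t\ge0$,
$$U'(t)=\int_a^b(t^2-1+\beta^2)_+^{-1/2}d\beta .$$
Use $\beta^2$ as the variable of integration, together with the identity $\int_{\mathbb R}|(x+r)_+^{-1/2}-x_+^{-1/2}|\,dx=4\sqrt{|r|}$. This gives $|U'(t)-U'(t')|\le(4/a)|t-t'|^{1/2}$ on $[0,2]$. On $[2,\infty)$ we have $|U'|,|U''|\le1$. Also $U'(0)=0$.

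Hence $\nabla Q$ is Hölder continuous with exponent $\frac12$ and constant $Cw/a$. The remainder in (W3) is therefore at most $C(\varepsilon^2L)^{-1/2}(w|u|)^{3/2}$. For large $L$, this is at most $1+\delta w^2|u|^2$.

*Condition (W2).* Up to a constant, $U(\zeta)=\int\log|\zeta-t|\,d\mu(t)$, where $\mu$ has density
$$\frac1\pi\int_a^b(1-t^2-\beta^2)_+^{-1/2}d\beta\le\frac12 .$$
The Riesz measure of $\frac\pi2|\operatorname{Im}\zeta|$ is $dt/2$. Hence the even continuous function $V(\zeta)=\frac\pi2|\operatorname{Im}\zeta|-U(\zeta)$ is subharmonic on $\mathbb C$. The density bound also gives $U(\zeta)\le U(\operatorname{Re}\zeta)+\frac\pi2|\operatorname{Im}\zeta|$, that is, $-V(\zeta)\le U(\operatorname{Re}\zeta)$.

Fix $y,\eta\in\mathbb R^d$. Let $Z(\zeta)$ be either square root of $z\cdot z$, where $z=y+\zeta\eta$. Since $|z\cdot z|\le|z|^2$, we have $|\operatorname{Re}Z|\le|\operatorname{Re}z|$ and $|\operatorname{Im}Z|\le|\operatorname{Im}z|$. As $V$ is even, the function
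$$V(Z(\zeta))-\tfrac\pi2|\eta|\operatorname{Im}\zeta$$
is well defined and subharmonic. It is nonpositive in the upper half-plane and equals $-U(|y+r\eta|)$ at real points $r$. The Poisson inequality at $\zeta=i$ gives
$$\frac1\pi\int_{\mathbb R}\frac{U(|y+r\eta|)}{1+r^2}\,dr\le\frac\pi2|\eta|-V(Z(i))\le\frac\pi2|\eta|+U(|y|).$$
This is (W2).

Finally, $g(1/\sqrt{1-\beta^2})=\operatorname{artanh}\beta$, so $\max_\Omega Q\le w\Phi((1+3\varepsilon)\alpha)$. Apply Theorem 3.1 and let $\varepsilon\to0$, using the uniform continuity of $\Phi(\alpha)/\alpha^2$. ∎

**Example 4.1 (The Best Lattice for a Ball).** Let $\Omega=\mathbb B$, and let $\mathfrak d$ be the sphere packing density of $\Lambda^*$. The shortest dual vector has length $w/2$. Under refinement of a fixed lattice,
$$M\sim\operatorname{vol}(\mathbb B)^2\,(w/4)^d/\mathfrak d .$$
For given $M$, the rate in Theorem 4.3 is therefore smallest when $\Lambda^*$ is a densest lattice packing. By Theorems 2.1 and 4.3, the Vandermonde matrix loses rank at $n\sim w$. On the disc, this threshold is $M/N\to\pi/2$ for the square grid and $M/N\to\sqrt3\,\pi/4$ for the hexagonal grid.

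**Example 4.2 (The Shape Matters at Linear Oversampling).** For $\Gamma=\mathbb Z^2$, the triangle with vertices $(k,0)$, $(0,k)$ and $(-k,-k)$ has $w=2k$ and $M\sim1.5k^2$. If $n\sim0.9w$, then $N\sim1.62k^2>M$, so $B_n=\infty$. The same happens for a smooth convex body close to this triangle. Thus Theorem 4.3 does not extend to all smooth convex bodies.

### 4.5 Sample Complexity

**Theorem 4.4 (Sample Complexity of One Grid).** *Let $n\to\infty$, with $\Omega$ fixed.*

1. *Let $\Omega$ be a finite union of convex bodies, sampled on translates of $h_n\mathbb Z^d$ with $h_n\to0$. Then*
$$B_n=O(1)\iff\liminf\frac M{N^2}>0,\qquad B_n\le N^{O(1)}\iff\liminf\frac{M\log^dN}{N^2}>0 .$$
2. *If $\Omega$ is a convex body, these conditions on $M$ are necessary for every sequence of grids.*
3. *Let $\Omega$ be a convex body with $C^1$ boundary, sampled as in part 1, and let $\nu>0$. If*
$$M\sim\frac{(d!)^2\operatorname{vol}(\Omega)}{(2\nu w_1)^d}\,\frac{N^2}{\log^dN},$$
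*then $B_n=N^{\nu+o(1)}$.*

*Proof.* In part 1, the two conditions on $M$ say that $n^2h_n=O(1)$ and $n^2h_n=O(\log n)$, respectively. Sufficiency follows by applying Theorem 4.1 to each convex piece.

For necessity, apply Theorem 2.1 to the convex hull of $\Omega$, with $v=e_1/h_n$. The hyperplane in that theorem is within $3h_n/2$ of a supporting hyperplane, so it meets $\Omega$ for small $h_n$. Hence $\log B_n\ge c_\Omega n^2h_n-C$.

In part 2, $B_n<\infty$ forces $w\ge n$. Theorem 4.1 shows that $X$ determines all polynomials of degree $\lfloor w/(C\chi)\rfloor$, so $M\ge c_dw^d$. By (2.1), the two bounds on $B_n$ force $n^2/w=O(1)$ and $n^2/w=O(\log N)$, respectively.

In part 3, $N\sim n^d/d!$ gives $w\sim n^2/(2\nu\log N)$. Theorem 4.2 then applies. ∎

By Lemma 2.1, least squares has a polynomial near-optimality factor with $M\asymp N^2/\log^dN$ equispaced points. No method has one with $o(N^2/\log^dN)$ such points. This includes weighting, subsampling and Lawson iteration on the grid.

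**Remark 4.1 (Other Polynomial Spaces).** The lower bound in part 1 uses only polynomials in $x_1$. The thresholds $M\asymp n^{2d}$ and $M\asymp(n^2/\log n)^d$ therefore hold for every subspace of $\mathcal P_{dn}$ that contains $1,x_1,\dots,x_1^n$. This covers the maximum degree and hyperbolic cross spaces. For a hyperbolic cross of dimension $N$, Zhu and Nakatsukasa [1, Section 4.4] obtain the count $(N/\log^{d-1}N)^{2d}$ and leave its improvement open. For a bounded norming constant on an axis-parallel equispaced grid, that count is sharp.

## 5 Sampling on Two Grids

The lower bound of Section 2 needs all the samples to lie on few parallel hyperplanes. We now weaken this structure by adding a rotated grid. Identify $\mathbb R^2$ with $\mathbb C$, and let
$$\Gamma_1=t_1+h\,\mathbb Z[i],\qquad\Gamma_2=t_2+h\,e^{i\pi/6}\,\mathbb Z[i],\qquad X=(\Gamma_1\cup\Gamma_2)\cap\Omega,$$
with arbitrary shifts $t_1,t_2$. The dual vectors of the two grids are $z_1/h$ and $e^{i\pi/6}z_2/h$, with $z_1,z_2\in\mathbb Z[i]$.

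We use the planar flatness theorem: a convex body that contains no point of a grid has lattice width at most an absolute constant [18].

**Theorem 5.1 (Sample Complexity of Two Grids).**

1. *Let the compact set $\Omega$ be a union of closed discs of radius $r_0$. If $h\le c\,r_0n^{-7/4}$, then $B_n\le2$. Thus $O(N^{7/4})$ points suffice.*
2. *If $\Omega$ is the unit disc and $h\le1$, then $B_n\ge c\,n^2h^{8/7}$. Thus, for this pair of grids, bounded $B_n$ requires order $N^{7/4}$ points.*

*Proof.* For part 1, it suffices to treat the unit disc. Regard $p\in\mathcal P_n$ as a function on the unit sphere of $\mathbb R^3$ that does not depend on the third coordinate. By Bernstein's inequality on great circles, $|p|\ge\frac12\|p\|_\Omega$ on a cap of radius $1/(2n)$ about a maximum point in the upper hemisphere.

This cap contains a cap of radius $\theta=1/(4n)$ whose centre has latitude at least $\theta$. The smaller cap projects onto a filled ellipse $E\subset\Omega$. Its major semi-axis is $\sin\theta$ and its minor semi-axis is at least $\sin^2\theta$. It suffices to show that $E$ meets one of the grids.

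Suppose it meets neither. By the flatness theorem, each grid has a nonzero dual vector whose components along the major and minor axes of $E$ are at most $Cn$ and $Cn^2$ in modulus. Bounding the lengths and the determinant of these two vectors gives
$$|z_1|,|z_2|\le Cn^2h,\qquad|\operatorname{Im}(e^{i\pi/6}z_2\bar z_1)|\le Cn^3h^2 .$$
Write $z_2\bar z_1=j+ki$. The imaginary part above equals $(j+k\sqrt3)/2$. Since $j^2-3k^2$ is a nonzero integer,
$$1\le|j+k\sqrt3|\,|j-k\sqrt3|\le Cn^3h^2\cdot|z_1||z_2|\le C'n^7h^4 .$$
This is impossible for $h\le cn^{-7/4}$ with $c$ small.

For part 2, we first find two almost parallel dual vectors. Let $a,b$ be positive integers with $a^2-3b^2=1$. Successive solutions of this Pell equation have values of $a$ in ratio less than $4$, so we can require
$$(2/h)^{1/7}\le a\le4(2/h)^{1/7}.$$
Put $z_1=b+ia$ and $z_2=3b+ia$. Then $a\le|z_1|,|z_2|\le2a$, and $z_2\bar z_1=a^2+3b^2-2abi$. The number $e^{i\pi/6}z_2\bar z_1$ has positive real part, and its imaginary part is $(a-b\sqrt3)^2/2\le1/(2a^2)$.

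Let $u_1,u_2$ be the unit vectors in the directions of $z_1$ and $e^{i\pi/6}z_2$. Their angle $\varphi$ satisfies
$$\varphi\le a^{-4}\le\sqrt\Delta,\qquad\text{where }\Delta:=\frac h{2a}\ge c\,h^{8/7}.$$

Distinct values of $u_l\cdot x$ on $\Gamma_l$ differ by at least $\Delta$, for $l=1,2$. Let $\Theta$ be the set of $\theta\in[0,\pi]$ for which $\cos\theta$ is such a value for either grid. On $[0,2\sqrt\Delta]$, the cosine varies by at most $2\Delta$, so this interval contains at most six points of $\Theta$. Hence some $\theta_0\in[\frac12\sqrt\Delta,\sqrt\Delta]$ has distance at least $\sqrt\Delta/28$ from $\Theta$.

Let $k_m$ be the Fejér kernel of degree $m=\lfloor n/2\rfloor$, scaled so that $k_m(0)=1$. Define a polynomial $P$ of degree at most $m$ by
$$P(\cos\theta)=k_m(\theta-\theta_0)+k_m(\theta+\theta_0).$$
Then $0\le P\le2$ on $[-1,1]$ and $P(\cos\theta_0)\ge1$. For $\theta\in\Theta$, we have $P(\cos\theta)\le C/(n^2\Delta)$. Thus $p(x)=P(u_1\cdot x)P(u_2\cdot x)$ belongs to $\mathcal P_n$ and satisfies $\|p\|_X\le C/(n^2\Delta)$.

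Consider the point on the bisector of $u_1$ and $u_2$ at which $u_1\cdot x=u_2\cdot x=\cos\theta_0$. Its modulus is $\cos\theta_0/\cos(\varphi/2)$, which is at most one because $\varphi/2\le\theta_0$. At this point $p\ge1$. Therefore $B_n\ge c\,n^2\Delta$. ∎

For comparison, a single square grid with order $N^{7/4}$ points in the disc has $\log B_n\asymp n^{1/4}$, by Theorem 4.2.

## 6 Conclusions and Future Work

For one grid in a convex body, with $w$ large and $n/w$ small, the logarithm of the norming constant has order $n^2/w$, up to an additive constant. Its leading coefficient is $1/2$ on every $C^1$ body, and on ellipsoids the univariate rate holds for every fixed ratio $n/w<1$. The count $N^2$ of [1] is therefore sharp for a bounded norming constant, and it drops by exactly the factor $\log^dN$ for polynomial near-optimality. On the disc, two grids at $30^\circ$ lower the exponent to $7/4$.

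Two questions remain open. We do not know whether the constant $1/2$ holds for bodies with corners, or whether the factor $\chi$ in Theorem 4.1 can be replaced by an absolute constant. We have also proved the sharpness of $7/4$ only for the stated pair of grids, and the best exponent for arbitrary unions of $k$ grids is not determined here.
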